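# The Noise of a Stale Policy Gradient Determines the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asynchronous policy gradient methods for the linear quadratic regulator face two errors: their gradients are stale, and random initial states make them noisy. We ask whether the noise can be used to undo the staleness, and show that in continuous time it can. Suppose that the workers never receive a new policy. For Gaussian initial states, the limiting distribution of their two-point estimates and the cost of that one policy determine almost every plant, except in the case of two states and one input. If the workers also disclose their initial states, every plant for which the policy is not already optimal is determined, by linear algebra and with a dimension-free stability bound. With $n$ states and $m$ inputs, $n(n+m)$ such estimates suffice for arbitrarily high accuracy under any delays. Three fewer do not suffice, even with adaptively chosen policies and no delay.

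**Index Terms**—Linear quadratic regulator, policy gradient, asynchronous parallel methods, delay compensation, identifiability

## I. Introduction

Zero-order policy gradient (PG) methods learn a controller from the costs of rollouts. For the linear quadratic regulator (LQR) they converge globally [2]–[5], and $O(\log(1/\epsilon))$ two-point estimates give accuracy $\epsilon$ [4]. Sha, Zhao and You [1] distribute these estimates over asynchronous workers, in the manner of A3C [6]. They prove a linear speedup for the resulting method, AZOPG, under bounded delays.

Their analysis isolates one error due to the random initial state and another due to staleness, and bounds the two separately. We ask *whether the first error determines the second*. In other words, can a master that sees gradient noise at one old policy compute the gradient at every other policy? We give three answers.

- With the workers of [1] unchanged, the distribution of the estimates and one cost determine almost every plant. For Gaussian initial states, this fails exactly when $(n,m)=(2,1)$.
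- With disclosed initial states, the conclusion holds for every plant at every non-optimal stabilizing policy. Neither controllability nor genericity is needed.
- With disclosed initial states, the number of estimates needed as $\epsilon\to0$ lies between $n(n+m)-2$ and $n(n+m)$, whether the delay is zero or infinite.

Existing guarantees all rely on sending new iterates to the workers. The batch size and stepsize in [1] amount to about $(mn)^3\log(1/\epsilon)$ estimates, up to logarithms and problem constants. For heterogeneous discrete-time systems, the iteration bound of [7] grows with the largest delay to the power $3/2$. In general stochastic optimization, the largest delay can be replaced by the number of workers [8], [9]. The closest idea to ours is the delay compensation of [10], which approximates a Hessian by gradient outer products. That correction is local and approximate, whereas ours is global and exact. In return, our master uses the linear quadratic structure and knows the cost weights.

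Our question is also one of identification. Data collected under one policy suffice when state and input trajectories are recorded [11], but here only their costs are seen. The size of PG noise has been studied [12], and training samples can be reconstructed from gradients [13]. Transition kernels can be recovered from action values for many rewards, although one reward is in general insufficient [14]. We know of no earlier result that recovers an LQR plant from policy gradients at a single policy. We borrow the reading of a Lyapunov equation as linear in the drift (see, e.g., [15]), Sontag's dimension count for generic experiments [16], and the classical geometry of nonnegative polynomials [17].

Section II fixes the setting, Section III states the results, and Section IV proves them. Section V works through an example and Section VI concludes. Four lemmas are proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\mathsf F}$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The adjugate is $\operatorname{adj}$ and the imaginary unit is $\mathrm i$. A vector $c$ is *cyclic* for $H$ if $c,Hc,\dots,H^{n-1}c$ span $\mathbb R^n$. "Almost every" refers to Lebesgue measure. Primes mark the quantities of a second plant.

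## II. Problem Formulation

This section describes the LQR in coordinates adapted to one policy, and then the workers' messages.

### A. The continuous-time LQR seen from one policy

A plant $\theta=(A,B)$ has $N_\star=n(n+m)$ parameters. Under a policy $K\in\mathbb R^{m\times n}$, let $\dot x=Ax+Bu$, $u=-Kx$ and $x(0)=\zeta\sim\mathcal D$. Given known weights $Q,R\succ0$, the costs are
$$
f_\zeta(K)=\int_0^\infty (x^\top Qx+u^\top Ru)\,dt,\qquad f(K)=\mathbb E f_\zeta(K).
$$
Let $\Theta_K$ be the open set of plants for which $F=A-BK$ is Hurwitz. On this set, define $P$, $X_\zeta$ and $E$ by
$$
F^\top P+PF+Q+K^\top RK=0,\qquad FX_\zeta+X_\zeta F^\top+\zeta\zeta^\top=0,\qquad E=2(RK-B^\top P). \tag{1}
$$
Then $f_\zeta(K)=\zeta^\top P\zeta$, and the per-sample gradient is [1], [4]
$$
G_\zeta:=\nabla f_\zeta(K)=EX_\zeta .
$$
By standard Riccati theory, the optimal policy $K^*$ is unique and analytic in $\theta$, and $E=0$ exactly when $K=K^*$.

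Since $P$ depends only on $F$, the formulas
$$
B=P^{-1}(RK-E/2)^\top,\qquad A=F+BK \tag{2}
$$
show that $(F,E)$, with $F$ Hurwitz and $E$ arbitrary, are smooth global coordinates on $\Theta_K$.

We call $\{(\sigma F,\sigma E):\sigma>0\}$ the *ray* of $\theta$. Along the ray every $G_\zeta$ is constant, while $P$ scales as $1/\sigma$. Gradients can therefore determine at most the ray, and one cost value selects a point on it.

This cost value is indispensable when $K\ne K^*$. The plant $(\sigma F,\sigma E)$ is a time rescaling of $(F,\sigma E)$, so its optimal policy tends to $K$ as $\sigma\to0$.

### B. Two-point estimates and the frozen-policy setting

A worker of [1] that holds $K$ draws $\zeta\sim\mathcal D$ and, independently, a uniform $U$ on the sphere $\|U\|_{\mathsf F}=\sqrt{mn}$. It sends the estimate $yU$, where
$$
y=\frac{f^\tau_\zeta(K+rU)-f^\tau_\zeta(K-rU)}{2r} \tag{3}
$$
and $f_\zeta^\tau$ is the cost truncated at time $\tau$. As $r\to0$ and $\tau\to\infty$, this tends to the *ideal estimate* $\langle G_\zeta,U\rangle U$.

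If the master has meanwhile moved to $K_{\rm new}$, the gradient error is
$$
G_\zeta-\nabla f(K_{\rm new})=\underbrace{G_\zeta-\nabla f(K)}_{\text{noise}}+\underbrace{\nabla f(K)-\nabla f(K_{\rm new})}_{\text{staleness}} .
$$
These two terms give rise to $\widehat\nabla_{j,1}$ and $\widehat\nabla_{j,2}$ in [1].

We study the extreme case in which the policy is *frozen*: the workers keep the same $K$ forever. The initial states are *hidden* if only the estimates are sent, as in [1]. They are *disclosed* if the master learns $(\zeta,U,y)$, for instance through shared random seeds.

## III. Exact Delay Compensation and Its Message Complexity

We first describe a master for disclosed initial states, and then state the results for both settings.

### A. The compensating master

Let $X_{x,z}$ solve $FX+XF^\top+xz^\top+zx^\top=0$, and put
$$
G(x,z)=EX_{x,z}=\tfrac12(G_{x+z}-G_{x-z}).
$$
Substitution shows that $X_{Fx,x}=-xx^\top$. Hence $(D,e)=(F,E)$ solves the linear equations
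$$
G(Dx,x)+exx^\top=0\quad\text{for all }x\in\mathbb R^n, \tag{4}
$$
whose coefficients are stale gradients.

**Algorithm 1** (the master at a frozen policy $K\neq K^*$)

1. Collect $mn^2(n+1)/2$ messages and one cost $y_0=f_{\zeta_0}(K)$ with $\zeta_0\ne0$.
2. Solve $\langle G_{\zeta_i},U_i\rangle=y_i$ for the quadratic map $\zeta\mapsto G_\zeta$.
3. Solve (4) subject to $\operatorname{Tr}D=-1$, by least squares on its coefficients.
4. Solve $D^\top P_D+P_DD+Q+K^\top RK=0$, and set $(F,E)=(\zeta_0^\top P_D\zeta_0/y_0)(D,e)$.
5. Recover $(A,B)$ from (2). Return $K^*$, or the gradient at any stabilizing policy.

### B. What a frozen policy reveals

**Assumption 1 (Initial states).** $\mathcal D$ has a density, its support contains a neighborhood of the origin, and $\mathbb E\zeta\zeta^\top=I$.

We assume this throughout. It covers the Gaussian distribution used in the experiments of [1], as well as the uniform distribution on $[-\sqrt3,\sqrt3]^n$.

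Call $\theta\in\Theta_K$ *determined at $K$* if no other plant in $\Theta_K$ has both the same distribution of ideal estimates and the same cost $f(K)$.

**Theorem 1 (Hidden initial states).** *Fix any $K$.*

*(a) If $m,n\ge2$, almost every plant in $\Theta_K$ is determined at $K$. Moreover, suppose that $\operatorname{rank}E\ge2$ and that $E^\top a$ is cyclic for $F^\top$ for some $a$. Then every plant with the same distribution of ideal estimates has $E'=\lambda E$ and $F'=\sigma F^{\pm1}$ for some $\lambda,\sigma>0$.*

*(b) If $\mathcal D=N(0,I)$, almost every plant in $\Theta_K$ is determined at $K$ if and only if $(n,m)\ne(2,1)$.*

The mean gradient has only $mn$ entries. The remaining information about the plant lies in the noise that averaging removes.

**Theorem 2 (Disclosed initial states).** *Let $\theta,\theta'\in\Theta_K$ with $K\ne K^*(\theta)$. Put $\kappa=2\|F\|\|P\|/\lambda_{\min}(Q)$ and $\Delta=\max_{\|\zeta\|=1}\|G_\zeta-G'_\zeta\|$. Then, for some $\sigma\in\mathbb R$,*
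$$
\frac{\|F'-\sigma F\|}{\|F\|}+\frac{\|E'-\sigma E\|}{\|E\|}\le106\,\kappa^{12}\,\frac{\|F'\|}{\|E\|}\,\Delta . \tag{5}
$$
*In particular, the map $\zeta\mapsto G_\zeta$ and one nonzero cost determine $\theta$. On ideal data, Algorithm 1 recovers $\theta$ almost surely.*

The condition $K\ne K^*$ is necessary, since every $G_\zeta$ vanishes at the optimum.

We now count the actual messages (3), with disclosed initial states. The master knows a compact set $\Theta\subset\Theta_{K_0}$ containing the plant. It also receives one cost $y_0=f^\tau_{\zeta_0}(K_0)$, where $\zeta_0\ne0$ is fixed.

**Theorem 3 (Number of messages).**

*(a) Let the policy be frozen at $K_0\ne K^*(\theta)$. The master fits the ideal values to $y_0$ and the first $N_\star$ messages that arrive, by least squares over $\Theta$, and returns the optimal policy $\widehat K$ of the fitted plant. There are $\nu>0$ and an almost surely finite $C$ such that, for every order of arrival,*
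$$
f(\widehat K)-f(K^*)\le C(r^2+e^{-\nu\tau})^2\quad\text{whenever } r^2+e^{-\nu\tau}\le 1/C .
$$
*Thus, if $r\le\sqrt\epsilon$ and $\tau\ge\nu^{-1}\log(1/\epsilon)$, then $\widehat K$ is $\epsilon$-optimal with probability tending to one as $\epsilon\to0$.*

*(b) Let $\theta$ be random with a bounded density on $\Theta$, and fix $a>0$ and $0\le L\le N_\star-3$. For each $\epsilon$, consider any master that orders $L$ messages at policies $K_1,\dots,K_L$ and returns $\widehat K$. Each choice may be any Borel function of all earlier data and of private randomness. If $r\to0$ and $\tau\to\infty$ as $\epsilon\to0$, then*
$$
\mathbb P\{f(K_i)\le a\text{ for }1\le i\le L,\ \ f(\widehat K)-f(K^*)\le\epsilon\}\to0 .
$$

Part (b) grants zero delay and only asks that the policies stay in a sublevel set, as those of AZOPG do. At high accuracy, fresh policies therefore save at most two messages.

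Part (a) allows unbounded delays that depend on the samples. If each job takes time at most $\bar t$, then $M$ workers deliver the messages in time $\lceil N_\star/M\rceil\bar t$. The speedup thus continues until each worker has a single job.

Three limitations should be noted. Theorem 1 gives no sample-size bound. The constant $C$ in Theorem 3 is not explicit. Finally, the fit in Theorem 3(a) is nonconvex; Algorithm 1 avoids this by using more messages.

## IV. Proofs of Theorems 1–3

We begin with five lemmas. We then treat hidden initial states, first with several inputs and then with one. Finally, we turn to disclosed initial states and the message count.

### A. Preliminary lemmas

**Lemma 1.** *The distribution of $\langle G_\zeta,U\rangle U$ determines that of $G_\zeta$.*

*Proof.* Put $y=\langle G_\zeta,U\rangle$. A nonzero estimate determines $(y,U)$ up to a common sign. Hence $\varphi(U)(1-\cos ty)$ for even $\varphi$, and $\varphi(U)\sin ty$ for odd $\varphi$, are functions of the estimate. Their expectations, over all continuous such $\varphi$ and all $t$, determine the real and imaginary parts of the characteristic function of $G_\zeta$. ∎

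Next we describe the shape of the noise. Put $H=F^\top$ and, for $c\in\mathbb R^n$, let
$$
\chi(s)=\det(sI-H),\qquad p(s)=\operatorname{adj}(sI-H)c=\sum_{j=0}^{n-1}p_js^j,\qquad \gamma(t)=-2\operatorname{adj}(tI+H^2)Hc .
$$
Since $(sI-H)^{-1}+(-sI-H)^{-1}=-2H(H^2-s^2I)^{-1}$, we have
$$
\gamma(-s^2)=\chi(-s)p(s)+\chi(s)p(-s). \tag{6}
$$

**Lemma 2.** *Let $n\ge2$ and let $c$ be cyclic for $H$. Then the vectors $\gamma(t)$ span $\mathbb R^n$, and*
$$
\gamma(\omega^2)^\top X_xc=|p(\mathrm i\omega)^\top x|^2\qquad(\omega\in\mathbb R,\ x\in\mathbb R^n). \tag{7}
$$
*If $F'$ is Hurwitz and $X'_\zeta c'$ has the same distribution as $X_\zeta c$, then $c'$ is cyclic for $H'$. Moreover, for some $\lambda,\beta>0$,*
$$
\gamma'(t)=\lambda\gamma(\beta t)\qquad\text{or}\qquad\gamma'(t)=\lambda t^{n-1}\gamma(\beta/t). \tag{8}
$$

With one input we also need the following property of Gaussian vectors.

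**Lemma 3.** *The following holds for almost every $\Sigma\succ0$. Let $\xi\sim N(0,\Sigma)$ and $\tilde\xi\sim N(0,\tilde\Sigma)$, with $\tilde\Sigma\succ0$ and indices $0,\dots,n-1$. Suppose that the random polynomials $|\sum_j\xi_j(\mathrm i\omega)^j|^2$ and $|\sum_j\tilde\xi_j(\mathrm i\omega)^j|^2$ in $\omega$ have the same distribution. Then $\tilde\Sigma=\Sigma$ or $\tilde\Sigma=[(-1)^{j+l}\Sigma_{jl}]$.*

The next lemma shows that approximate solutions of (4) lie near the line through $(F,E)$.

**Lemma 4.** *Let $E\ne0$. For any $(D,e)$, put $\rho=\max_{\|x\|=1}\|G(Dx,x)+exx^\top\|$. Then, for some $\sigma\in\mathbb R$,*
$$
\frac{\|D-\sigma F\|}{\|F\|}+\frac{\|e-\sigma E\|}{\|E\|}\le53\,\kappa^{12}\frac{\rho}{\|E\|}.
$$

The last lemma controls adaptive measurements.

**Lemma 5.** *Let $\Theta\subset\mathbb R^N$ be bounded. Scalar functions $h_1,\dots,h_k$ are chosen in turn, with $h_i$ determined by the values $h_1(\theta),\dots,h_{i-1}(\theta)$. Let $S\subset\Theta$ be Borel, and suppose that for every $\theta\in S$:*

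- *the chosen functions have $C^2$ norm at most $C$ on the ball of radius $\varrho$ about $\theta$;*
- *their gradients at $\theta$ span a parallelepiped of $k$-volume at least $\upsilon>0$;*
- *$|h_k(\theta)|\le\delta$.*

*Then $S$ has measure at most $C'\delta$, where $C'$ depends only on $\Theta,C,\varrho,\upsilon$.*

### B. Hidden initial states with several inputs

We prove Theorem 1(a), using the following observation twice.

$(\ast)$ Suppose that $M'x=\lambda Mx$ and $M'z=\mu Mz$, with $Mx$ and $Mz$ independent. If $M'v\in\mathbb RMv$ for a third direction $v$ in the span of $x$ and $z$, then $\lambda=\mu$.

Assume the rank and cyclicity conditions, which hold for almost every plant when $m,n\geq2$. Let $\theta'$ give the same distribution of estimates. By Lemma 1, $G'_\zeta$ and $G_\zeta$ have the same distribution.

*Step 1: recovering $E$.* The support of $G_\zeta$ spans $\{EX:X=X^\top\}$, and likewise for $G'_\zeta$. Thus each $E'xx^\top$ has the form $EX$, so $(E'x)(Ex)^\top$ is symmetric. Hence $E'x\in\mathbb REx$ whenever $Ex\neq0$, and $(\ast)$ gives $E'=\lambda E$.

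The matrices $\mathbb E[EX_\zeta E^\top]$ and $\mathbb E[EX'_\zeta E^\top]$ are positive semidefinite and nonzero, so $\lambda>0$. Moving $\theta'$ along its ray, we may assume that $E'=E$.

*Step 2: recovering $F^{\pm1}$.* Choose a plane in the range of $E^\top$ that contains a cyclic vector. All but finitely many of its directions $c$ are cyclic, and Lemma 2 applies to each of them with $c'=c$. One alternative in (8) holds for infinitely many directions. Put $\bar H=H$ if it is the first, and $\bar H=H^{-1}$ otherwise.

Replacing $H$ by $H^{-1}$ turns $\gamma(t)$ into $(\det H)^{-2}t^{n-1}\gamma(1/t)$. In both cases, therefore,
$$
\gamma'(t)=\lambda_c\,\bar\gamma(\beta_ct)
$$
for these directions, where $\bar\gamma$ is built from $(\bar H,c)$. The leading and constant coefficients give
$$
H'c=\lambda_c\beta_c^{n-1}\bar Hc,\qquad(\det H')^2H'^{-1}c=\lambda_c(\det\bar H)^2\bar H^{-1}c .
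$$
By $(\ast)$, neither $\lambda_c$ nor $\beta_c=\beta$ depends on $c$.

Both $(tI+H'^2)\gamma'(t)$ and $(tI+\bar H^2/\beta)\gamma'(t)$ lie in $\mathbb RH'c$. Since the vectors $\gamma'(t)$ span $\mathbb R^n$, the range of $H'^2-\bar H^2/\beta$ lies in this line. Using two directions $c$, we obtain $H'^2=\bar H^2/\beta$.

Hurwitz matrices $H_1,H_2$ with equal squares are equal, because $H_1(H_1-H_2)+(H_1-H_2)H_2=0$ is a nonsingular Sylvester equation. Hence $F'=\sigma F^{\pm1}$ with $\sigma=\beta^{-1/2}$.

*Step 3: using the mean.* Put $X=\mathbb EX_\zeta$. If $F'=\sigma F$, equality of the mean gradients gives $\sigma=1$. Then $\theta'$ lies on the ray of $\theta$, where the cost determines it.

If $F'=\sigma F^{-1}$, equality of the means gives $E(X^--\sigma X)=0$, where $FX^-+X^-F^\top+FF^\top=0$. For almost every $F$, the matrix $FF^\top$ is not scalar. Then $X^--\sigma X$ is never zero, and it is singular for at most $n$ values of $\sigma$. This confines $E$ to finitely many proper subspaces, a null set. ∎

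### C. Hidden initial states with one input

We prove Theorem 1(b). If $n=1$, the mean $E/(2|F|)$ already gives the ray. By part (a), it remains to treat $m=1$ and $n\ge2$. Put $c=E^\top$.

*Failure for $n=2$.* Let $w=H^{-1}c$ and $h=Hc$. By (1),
$$
2G_\zeta w=-(w^\top\zeta)^2,\qquad 2G_\zeta h=-(c^\top\zeta)^2 .
$$
Let $S=I-2ww^\top/\|w\|^2$ and $c'=Sc$, and define $H'$ by $H'w=c'$ and $H'c'=h$. If $H'$ is Hurwitz and $w,h$ are independent, the two identities give $G'_\zeta=G_{S\zeta}$. This has the same distribution as $G_\zeta$. For example,
$$
H=\begin{bmatrix}-1&3\\-1&0\end{bmatrix},\quad c=\begin{bmatrix}1\\1\end{bmatrix}\quad\text{give}\quad H'=\begin{bmatrix}1&3\\-1&-2\end{bmatrix},\quad c'=\begin{bmatrix}-1\\1\end{bmatrix}.
$$
Both matrices are Hurwitz, and $c'$ is not parallel to $c$. These properties persist on an open set of plants, and the costs can be matched along the ray of $\theta'$.

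*Uniqueness for $n\ge3$.* For almost every plant, $c$ is cyclic. We have $p_{n-1}=c$ and $Hp_j=p_{j-1}-\chi_jc$, with $p_{-1}=0$. Hence the monic polynomial $\chi$ and the basis $(p_j)$ are smooth coordinates for such plants. We may therefore discard null sets of pairs $(\chi,\Sigma)$, where $\Sigma=[p_j^\top p_l]$.

Let $\theta'$ give the same distribution. By Lemmas 1 and 2, $\gamma(t)$ equals $\mu^2\gamma'(b^2t)$ or $\mu^2t^{n-1}\gamma'(b^2/t)$ for some $\mu,b>0$. Accordingly, define
$$
\text{Case 1: }(\tilde p,\psi)(s)=\mu\,(p',\chi')(bs),\qquad\text{Case 2: }(\tilde p,\psi)(s)=\mu s^{n-1}(p',\chi')(b/s).
$$
By (6),
$$
\psi(-s)\tilde p(s)+\psi(s)\tilde p(-s)=\chi(-s)p(s)+\chi(s)p(-s). \tag{9}
$$
By (7), the polynomials $|\tilde p(\mathrm i\omega)^\top\zeta|^2$ and $|p(\mathrm i\omega)^\top\zeta|^2$ have the same distribution. Replacing $s$ by $-s$ in $(\tilde p,\psi)$ preserves (9). After this replacement if necessary, Lemma 3 gives $\tilde p=Op$ with $O$ orthogonal.

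Define
$$
g_l(\psi)=\sum_j(-1)^j\psi_{2l-j}\,p_j,\qquad\Gamma(\psi)=\big[g_j(\psi)^\top g_l(\psi)\big]_{j,l=0}^{n-1}.
$$
Equation (9) says that $Og_l(\psi)=g_l(\chi)$ for all $l$. Hence
$$
\Gamma(\psi)=\Gamma(\chi). \tag{10}
$$
The matrix $\Gamma(\psi)$ is quadratic in $\psi$ and linear in $\Sigma$.

*Case 1.* Here $\psi$ is a polynomial of degree $n$, and $g_0(\psi)=\psi_0p_0$. Thus $\psi_0=\pm\chi_0\ne0$. Changing the sign of $(\tilde p,\psi)$ if necessary, we take $\psi_0=\chi_0$.

Put $k(s)=p_0^\top p(s)$ and $\delta=\psi-\chi$. The first row of (10) reads
$$
\delta(-s)k(s)+\delta(s)k(-s)=0 .
$$
For almost every $\Sigma$, the polynomial $k$ has degree $n-1$ and is coprime to $k(-s)$. Then $\delta/k$ is an odd polynomial of degree at most one, so $\delta=\vartheta\,sk(s)$ for a real $\vartheta$.

The vectors $\eta=g_1(sk)=k_1p_0-k_0p_1$ and $\bar\eta=g_{n-1}(sk)$ are nonzero. If $\vartheta\ne0$, two diagonal entries of (10) give
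$$
\frac{(\chi_2p_0-\chi_1p_1+\chi_0p_2)^\top\eta}{\|\eta\|^2}=-\frac\vartheta2=\frac{g_{n-1}(\chi)^\top\bar\eta}{\|\bar\eta\|^2}.
$$
The left side is a nonconstant affine function of $\chi_1$, because $p_1^\top\eta=(p_0^\top p_1)^2-\|p_0\|^2\|p_1\|^2\ne0$. The right side does not involve $\chi_1$, because $n\ge3$. So $\vartheta=0$ outside a null set, and $\psi=\chi$.

In particular, $\psi$ is Hurwitz, so $s$ was not replaced by $-s$. Also $O\gamma=\gamma$, so $O=I$. Dividing $p$ by $\chi$ gives $(sI-H)^{-1}c=(bsI-H')^{-1}c'$. Since $c$ is cyclic, $(H',c')=b(H,c)$. Thus $\theta'$ lies on the ray of $\theta$, as required.

*Case 2.* Here $\psi$ has exponents $-1,\dots,n-1$. Consider the complex pairs $(\chi,\Sigma)$ for which
$$
\Gamma(\psi)=z^2\Gamma(\chi)
$$
has a nonzero complex solution $(\psi,z)$ of this form. The equations are homogeneous in $(\psi,z)$, so these pairs form an algebraic set by projective elimination [18]. It suffices to find one pair outside this set, since its real points then form a null set.

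Take $\chi=s^n$, and let $\Sigma$ vanish except for the trailing block
$$
\begin{bmatrix}1&0&1\\0&1&0\\1&0&0\end{bmatrix}.
$$
The last diagonal entries of $\Gamma(\psi)$ and $\Gamma(\chi)$ are $0$ and $1$, so $z=0$. The identity $\sum_{j,l}\Gamma(\psi)_{jl}s^{2j+2l}=0$ then becomes
$$
(1+2s^2)\psi_{\rm a}(s)^2+s^2\psi_{\rm b}(s)^2=0,
$$
where $\psi_{\rm a},\psi_{\rm b}$ are the even and odd parts of $\psi$ in some order. As $1+2s^2$ is not a square in $\mathbb C(s)$, we get $\psi=0$. Hence Case 2 occurs only on a null set. ∎

### D. Disclosed initial states

We prove Theorem 2. By (4) for $\theta'$,
$$
G(F'x,x)+E'xx^\top=(G-G')(F'x,x).
$$
For unit $x$, polarization bounds the right side by $2\|F'\|\Delta$. Lemma 4 now gives (5). If $\Delta=0$, then $\sigma>0$ because both matrices are Hurwitz, and the cost forces $\sigma=1$.

The tensors $U\otimes\zeta\zeta^\top$ span a space of dimension $mn^2(n+1)/2$, and they fall in any given proper subspace with probability zero. Thus Step 2 of Algorithm 1 almost surely recovers $G$. By Lemma 4, the solutions of (4) are the multiples of $(F,E)$, so the remaining steps recover $\theta$. ∎

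We also need an infinitesimal version. Differentiate $G(Fx,x)+Exx^\top=0$ in a direction $(D,e)$ of the plant coordinates. If the derivative of $G$ vanishes, then $(D,e)$ solves (4). Lemma 4 therefore gives:

$(\ast\ast)$ If $K\ne K^*$ and $w$ is not tangent to the ray, then $(\zeta,U)\mapsto\langle\partial_wG_\zeta,U\rangle$ is a nonzero polynomial.

### E. Counting the messages

We prove Theorem 3. Near any compact set of stabilizing pairs $(\theta,K)$, the truncated cost and its derivatives converge exponentially in $\tau$. Moreover, (3) is the average of $\langle\nabla f^\tau_\zeta(K+sU),U\rangle$ over $|s|\le r$. Consequently, each message, and likewise $y_0$, differs from its ideal value by
$$
O\big((r^2+e^{-\nu\tau})\|\zeta\|^2\big), \tag{11}
$$
uniformly near that set and in the $C^2$ norm with respect to $\theta$.

*Proof of (a).* The messages used are among the first $N_\star$ jobs of each worker. There are finitely many possible selections, so it suffices to treat a fixed one.

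Represent each ray by its point with $\operatorname{Tr}F'=-1$. The rays other than the true one then form a semialgebraic set of dimension $N_\star-1$. Let $q$ be the dimension of the space of samples $(\zeta,U)$. By Theorem 2, each false ray gives the correct ideal value on a set of samples of dimension at most $q-1$.

Consider all tuples consisting of a false ray and $N_\star$ samples on which it gives the correct values. They form a semialgebraic set of dimension at most
$$
N_\star-1+N_\star(q-1)<N_\star q .
$$
Projection does not increase dimension [19]. So, almost surely, no false ray fits all the samples.

Apply the same count, using $(\ast\ast)$, to unit directions orthogonal to the ray. Almost surely, the ideal messages have zero derivative only along the ray. Along the ray, the cost is strictly monotone with nonzero derivative.

Let $\Phi$ map a plant to its $N_\star+1$ ideal values. We have shown that $\Phi(\theta')=\Phi(\theta)$ only for $\theta'=\theta$, and that the derivative of $\Phi$ at $\theta$ is injective. By compactness, $\|\Phi(\theta')-\Phi(\theta)\|\ge c_0\|\theta'-\theta\|$ on $\Theta$ for some $c_0>0$.

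By (11), the fitted plant has error $O(r^2+e^{-\nu\tau})$, and so does $\widehat K$. The cost gap is quadratic in this error because $\nabla f(K^*)=0$. ∎

*Proof of (b).* The set $\{(\theta,K):\theta\in\Theta,\ f(K)\le a\}$ is compact. Indeed, $\|P\|\le a$ on it, so (1) bounds $K$. Every limit satisfies (1) with $P\succeq0$ and is therefore stabilizing.

Let $\mathcal E$ be the event that $f(K_i)\le a$ for $1\le i\le L$. Call a nonnegative random variable $Z$, which depends on $\epsilon$, *nondegenerate* if
$$
\lim_{\delta\to0}\limsup_{\epsilon\to0}\mathbb P\{\mathcal E,\ Z\le\delta\}=0 .
$$
Products of nondegenerate variables are nondegenerate.

Let $\phi(\theta)$ be the $(1,1)$ entry of $K^*(\theta)$. Let $v_i$ be the gradient of $y_i$ in $\theta$, with its policy and sample held fixed. Let $J_i$ be the volume spanned by $\nabla\phi,v_0,\dots,v_i$, and put $K_{L+1}=\widehat K$.

*Step 1: $J_0$ is nondegenerate.* The function $\phi$ is analytic on the connected set $\Theta_{K_0}$. It is nonconstant, since $K^*=R^{-1}B^\top Q/2+O(\|B\|^2)$ when $A=-I$. So $\nabla\phi\ne0$ almost everywhere.

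Multiplying $(A,B)$ by a positive scalar preserves $\phi$ and divides the ideal $y_0$ by that scalar. Their gradients are thus independent almost everywhere, and (11) gives the claim.

*Step 2: if $J_{i-1}$ is nondegenerate, so is $\|K_i-K^*\|$.* Condition on the private randomness and all the samples, which are independent of $\theta$. At an arbitrarily small cost in probability, we may assume a bound on the $\|\zeta_j\|$ and a lower bound $J_{i-1}\ge\upsilon$.

Apply Lemma 5 to the functions $y_0,\dots,y_{i-1},\ \phi-(K_i)_{11}$. The remaining probability of $\mathcal E\cap\{\|K_i-K^*\|\le\delta\}$ is $O(\delta)$, uniformly in small $\epsilon$.

*Step 3: if both are nondegenerate and $i\le L$, so is $J_i$.* There are $i+1\le N_\star-2$ vectors $\nabla\phi,v_0,\dots,v_{i-1}$. Choose measurably a unit vector $w$ orthogonal to them and to the ray of $\theta$ at $K_i$. It depends only on $\theta$ and the past, and
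$$
J_i\ge J_{i-1}|w^\top v_i| .
$$
When $f(K_i)\le a$ and $\|K_i-K^*\|\ge\delta$, the ideal value of $w^\top v_i$ belongs, by $(\ast\ast)$, to a compact family of nonzero polynomials in the fresh sample $(\zeta_i,U_i)$. Each vanishes with probability zero. By compactness and Fatou's lemma, the probability that its modulus is at most $\eta$ tends to zero with $\eta$, uniformly over the family. Together with (11), this makes $|w^\top v_i|$ nondegenerate.

By induction, $\|\widehat K-K^*\|$ is nondegenerate. On the other hand, compactness of sublevel sets and uniqueness of $K^*$ force $\epsilon$-optimal policies to approach $K^*$ uniformly over $\Theta$. This proves (b). ∎

## V. Numerical Example

We carry out Algorithm 1 by hand on the one-mass version of the system in [1]:
$$
A=\begin{bmatrix}0&1\\-2&-2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=1,\quad K=0 .
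$$
The stale gradients are
$$
G_\zeta=-\tfrac1{16}\begin{bmatrix}4\zeta_1\zeta_2+\zeta_2^2&\ 2\zeta_1^2+3\zeta_2^2\end{bmatrix},
$$
and the cost from $\zeta_0=(1,0)^\top$ is $5/4$. With $D=[d_{jl}]$ and $e=[e_1\ e_2]$, equation (4) becomes
$$
d_{11}=0,\qquad 2d_{12}+d_{22}=0,\qquad 8e_1=2d_{21}=2d_{12}+3d_{21},\qquad 8e_2=3d_{22}=2d_{11}+d_{21}+2d_{22}.
$$
Its solutions are $D=\sigma A$ and $e=-\sigma[\tfrac12\ \tfrac34]$. The cost gives $\sigma=1$, and (2) returns $B$. The Riccati equation then yields
$$
K^*=\begin{bmatrix}\sqrt5-2&\ \sqrt{1+2\sqrt5}-2\end{bmatrix},
$$
although no worker has received a policy other than $K=0$.

For the four-mass system of [1], where $n=8$ and $m=4$, Algorithm 1 uses $1152$ messages. Theorem 3(a) uses $96$.

## VI. Conclusion

For the continuous-time LQR, the noise in a stale policy gradient and one cost value contain enough information to remove the staleness. With hidden Gaussian initial states, this holds for almost every plant outside one pair of dimensions. With disclosed initial states, it holds at every non-optimal stabilizing policy, and refreshing the policy saves at most two messages at high accuracy. Finite-sample bounds for hidden initial states, and an efficient decoder for $n(n+m)$ messages, are not settled here.

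## Appendix

### A. Proof of Lemma 2

Equation (1) gives $(sI-F)X_x+X_x(-sI-H)=xx^\top$. Multiply by $p(s)^\top$ on the left and $p(-s)$ on the right. By (6), setting $s=\mathrm i\omega$ gives (7).

Let $d=n-1$, and let $\mathcal N$ be the cone of real polynomials of degree at most $d$ that are nonnegative on $[0,\infty)$. By spectral factorization, $\pi\in\mathcal N$ exactly when $\pi(\omega^2)=|q(\mathrm i\omega)|^2$ for a real polynomial $q$ of degree at most $d$.

As $c$ is cyclic, the $p_j$ form a basis. By (7), the linear map $T:g\mapsto\gamma(\cdot)^\top g$ sends $\mathcal C=\{X_xc:x\in\mathbb R^n\}$ onto $\mathcal N$. Hence $T$ is invertible and the vectors $\gamma(t)$ span $\mathbb R^n$. Also, $\mathcal C$ is a closed convex cone containing no line. By Assumption 1, it is the cone generated by the support of $X_\zeta c$. It therefore contains every $X'_xc'$, and $c'\ne0$.

Let $z$ be unobservable for $(c'^\top,F')$. For all real $\sigma$,
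$$
X'_{x+\sigma z}c'=X'_xc'+\sigma X'_{x,z}c'\in\mathcal C ,
$$
so $X'_{x,z}c'=0$ for every $x$. The same holds with $F'z$ in place of $z$. Multiplying the identity
$$
X'_{F'x,z}+X'_{x,F'z}=-xz^\top-zx^\top
$$
by $c'$ gives $(c'^\top x)z=0$ for all $x$. Thus $z=0$, and $c'$ is cyclic. It follows that $\mathcal M=T'T^{-1}$ is a linear automorphism of $\mathcal N$.

It remains to show that $\mathcal M\pi(t)$ equals $\lambda\pi(\beta t)$ or $\lambda t^d\pi(\beta/t)$. For $d=1$, the cone is a quadrant and this is immediate.

Let $d\ge2$. The dual cone is generated by the evaluations at $t_0\in[0,\infty]$, where evaluation at $\infty$ means the coefficient of $t^d$. Each spans an extreme ray, since it is the only generator vanishing on $(t-t_0)^2(1+t)^{d-2}$, or on $1$ when $t_0=\infty$. The adjoint of $\mathcal M$ permutes these rays. Hence
$$
\mathcal M\pi(t)=\ell(t)\,\pi(\varphi(t))
$$
for all but at most one $t\ge0$, with $\ell=\mathcal M1$.

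Write the nonconstant rational function $\varphi=\mathcal Mt/\mathcal M1$ as $u/v$ in lowest terms. Since $\mathcal Mt^d$ is a polynomial, $\ell=wv^d$ for a polynomial $w$. Thus $\mathcal Mt^j=wu^jv^{d-j}$. All these degrees are at most $d$, so $w$ is constant and $\varphi$ is a Möbius map. It maps $[0,\infty]$ onto itself, and therefore equals $\beta t$ or $\beta/t$. ∎

### B. Proof of Lemma 3

Let $\Lambda=\Sigma^{-1}$. For $u\in\mathbb R^n$, define $Y(u)_{jl}=(-1)^{(j-l)/2}u_{(j+l)/2}$ when $j+l$ is even, and $Y(u)_{jl}=0$ otherwise. Then $\xi^\top Y(u)\xi$ pairs $u$ with the coefficients of the random polynomial. Its Gaussian Laplace transform determines $\det(\Lambda+Y(u))/\det\Lambda$.

Let $\Delta_{jl}$ be the principal minor of $\Lambda+Y(u)$ on the indices $j,\dots,l$, with the empty minor equal to one. In this block, $u_j$ and $u_l$ occur only on the diagonal. Hence
$$
\partial_{u_j}\Delta_{jl}=\Delta_{j+1,l},\qquad\partial_{u_l}\Delta_{jl}=\Delta_{j,l-1}.
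$$
Repeated differentiation determines $\det\Lambda$, and then every $\Delta_{jl}$.

The minors of sizes one and two give $\Lambda_{jj}$ and $\Lambda_{j,j+1}^2$. After known terms are removed, $\Delta_{02}$ equals
$$
2\Lambda_{01}\Lambda_{12}(\Lambda_{02}-u_1)-(\Lambda_{11}+u_1)(\Lambda_{02}-u_1)^2 .
$$
Its coefficients give $\Lambda_{02}$ and $\Lambda_{01}\Lambda_{12}$. The same applies to all consecutive triples. For almost every $\Lambda$, the first superdiagonal has no zero entry, and it is then determined up to one common sign. After conjugating $\tilde\Lambda$ by $\operatorname{diag}((-1)^j)$ if necessary, the two matrices agree for $|j-l|\le2$.

We continue by induction on $l-j\ge3$. The two blocks on $j,\dots,l$ agree except possibly in the off-diagonal corners. Let $W(u)$ be the interior block, and let $b_j(u),b_l(u)$ be the interior parts of the outer columns. Taking Schur complements in $\Delta_{jl}=\tilde\Delta_{jl}$ gives
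$$
(\Lambda_{jl}+w(u))^2=(\tilde\Lambda_{jl}+w(u))^2,\qquad w=Y_{jl}-b_j^\top W^{-1}b_l .
$$
So the corners agree unless $w$ is constant in $u$. As a polynomial in $b_j(0)$ and $b_l(0)$, the function $w$ has bilinear part $-W(u)^{-1}$, which is not constant in $u$. Thus $w$ is nonconstant for almost every $\Lambda$. ∎

### C. Proof of Lemma 4

First assume that $\|F\|=\|E\|=1$ and $F+F^\top\preceq-2\alpha I$, where $0<\alpha\le1$. Then $\|X_{x,z}\|\le\|x\|\|z\|/\alpha$.

Choose a unit vector $a$ such that $c=E^\top a$ has unit norm. Write $x\circ z=X_{x,z}c$ and $h=e^\top a$. Subtracting a multiple of $(F,E)$ from $(D,e)$ does not change $\rho$, so we may assume that $h\perp c$. By definition,
$$
\|(Dx)\circ x+(h^\top x)x\|\le\rho\|x\|^2 . \tag{12}
$$

Let $Z_\pm$ solve $FZ+ZF^\top+zc^\top\pm cz^\top=0$. Then $Z_\pm^\top=\pm Z_\pm$. Taking the inner product of this equation with $Z_\pm$ gives
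$$
z^\top Z_\pm c\ \ge\ \alpha\|Z_\pm\|_{\mathsf F}^2\ \ge\ \frac\alpha4\|zc^\top\pm cz^\top\|_{\mathsf F}^2=\frac\alpha2\big(\|z\|^2\pm(c^\top z)^2\big). \tag{13}
$$
In particular, $\|c\circ z\|\ge\alpha\|z\|/2$. Taking $x=c$ in (12) thus gives $\|Dc\|\le2\rho/\alpha$.

Now polarize (12) at $c$ and a unit vector $z$:
$$
\|c\circ(Dz)+(h^\top z)c\|\le2\rho+\|(Dc)\circ z\|\le4\rho/\alpha^2 .
$$
Since $c\circ(Fc)=-c$, the vector on the left is $c\circ(Dz-(h^\top z)Fc)$. Therefore
$$
\|D-Fch^\top\|\le8\rho/\alpha^3 . \tag{14}
$$

If $h\ne0$, let $x=h/\|h\|$. Equations (12) and (14) give
$$
\|h\|\,\|(Fc)\circ x+x\|\le9\rho/\alpha^4 .
$$
Take $Z_-$ with $z=x$. Substitution shows that $X_{Fc,x}=-xc^\top-FZ_-$, so $(Fc)\circ x+x=-FZ_-c$. Since $x\perp c$ and $\|Fv\|\ge\alpha\|v\|$ for all $v$, (13) bounds this norm below by $\alpha^2/2$. Consequently,
$$
\|h\|\le18\rho/\alpha^6,\qquad\|D\|\le26\rho/\alpha^6,\qquad\|e\|\le\rho+\|D\|/\alpha\le27\rho/\alpha^7 .
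$$

For the general case, (1) gives $\lambda_{\min}(P)\ge\lambda_{\min}(Q)/(2\|F\|)$. Thus $S=(P/\lambda_{\min}(P))^{1/2}$ satisfies $\|S^{-1}\|=1$ and $\|S\|\le\sqrt\kappa$. Replace $(F,D,E,e)$ by
$$
(SFS^{-1},\ SDS^{-1},\ ES^{-1},\ eS^{-1}).
$$
The new residual at $Sx$ is the old residual at $x$, multiplied by $S$ on the right. Divide the first two matrices by $\|SFS^{-1}\|$ and the last two by $\|ES^{-1}\|$.

By (1), the special case now applies with $\alpha=\kappa^{-3/2}$ and residual at most $\kappa\rho/\|E\|$. Returning to the original coordinates multiplies the two relative errors by at most $\kappa$ and $\sqrt\kappa$, respectively. Their sum is at most $(26\kappa^{11}+27\kappa^{12})\rho/\|E\|$, and $\kappa\ge1$. ∎

### D. Proof of Lemma 5

Let $S(y_1,\dots,y_i)$ be the part of $S$ on which the first $i$ values are as given. On this set, $h_1,\dots,h_{i+1}$ are fixed functions. The set lies in a regular level manifold of dimension $N-i$. The gradient of $h_{i+1}$ along this manifold has norm at least $\upsilon'=\upsilon/C^{k-1}$ at points of $S(y_1,\dots,y_i)$.

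Writing $\mathcal H^j$ for Hausdorff measure, the coarea formula [20] gives
$$
\mathcal H^{N-i}\big(S(y_1,\dots,y_i)\big)\le\frac1{\upsilon'}\int\mathcal H^{N-i-1}\big(S(y_1,\dots,y_{i+1})\big)\,dy_{i+1}.
$$

By the implicit function theorem, there is a radius, depending only on the stated constants, such that $S(y_1,\dots,y_k)$ meets every ball of that radius within a $1$-Lipschitz graph of dimension $N-k$. Covering $\Theta$ by such balls bounds $\mathcal H^{N-k}(S(y_1,\dots,y_k))$ uniformly.

Apply the displayed inequality for $i=k-1,\dots,0$. The variable $y_k$ ranges over $[-\delta,\delta]$ and the others over $[-C,C]$, which gives the bound. ∎
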